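# A Counterexample and a Corrected Convergence Theorem for the Co-Resolvent Equation Technique in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The existence and convergence theorem of Rizvi, Rahaman and Ali for co-variational inequalities is false as stated. Affine mappings on the real line satisfy all its hypotheses, with optimal constants, while the problem has no solution. No other satisfiable condition on the same constants alone can guarantee a solution. We therefore change the hypotheses. If the implicit step of the algorithm is solvable and Lipschitz stable, and an explicit ratio $\theta$ is less than one, a short argument gives existence and strong convergence, with error $O((n+1)\theta^n)$. The argument uses no smoothness of the space, and the bound $\theta<1$ cannot be relaxed to $\theta\le1$.

**Keywords:** co-variational inequality, co-resolvent equation, proximal mapping, counterexample

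**MSC:** 47J20, 49J40, 65K15

## 1. Introduction

A variational inequality can often be solved by rewriting it as a fixed point equation for a projection or a resolvent. For quasi-variational inequalities the projection depends on the unknown, and Noor and Oettli [1] obtained solutions when this dependence has a small Lipschitz constant. Wachsmuth [2] gives a recent treatment through resolvents in Hilbert spaces.

In 2000, Alber and Yao [3] considered co-variational inequalities in Banach spaces. In 2002, Ding and Xia [4] used $J$-proximal mappings for quasi-variational inclusions. Algorithms based on the associated operator equations appear in [5, 6]. More recently, Rizvi, Rahaman and Ali [7, Theorem 2] asserted existence and strong convergence for such an algorithm applied to a co-resolvent equation.

That assertion cannot be proved at full strength, simply or otherwise: Theorem 1 below shows that both of its conclusions fail. Proposition 1 shows that adjusting its numerical condition is not enough. We know of no earlier correction. Theorem 2 recovers the whole conclusion, for the same algorithm, under different hypotheses. Corollary 1 does so by replacing only the numerical condition of [7] with one that involves two further constants.

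The tools for the positive result are classical. The selection and limit arguments are Nadler's [8], and are also used in [7]. Lemma 1 is the estimate of [4] with a strong monotonicity term retained. Inverting the implicit part of the problem is analogous to [2, Lemma 22]. Our proof is shorter than the argument in [7] because it estimates the implicit equation directly, which removes the need for inequalities involving the modulus of smoothness. The only result used without proof is Banach's contraction principle.

## 2. Preliminaries

Throughout, $E\ne\{0\}$ is a real Banach space with dual $E^*$. We write $CB(E)$ for its nonempty closed bounded subsets, $\mathscr D$ for the Hausdorff metric, and

$$\rho_E(t)=\sup\left\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|=t\right\}$$

for the modulus of smoothness. The data are a number $\rho>0$ and mappings

$$T,A:E\to CB(E),\qquad f,h,g:E\to E,\qquad N:E\times E\to E,\qquad J:E\to E^*,$$

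together with $\phi:E\times E\to\mathbb R\cup\{+\infty\}$, where each $\phi_x=\phi(\cdot,x)$ is proper. We abbreviate $G(u,v)=J(N(f(u),h(v)))$.

**Definition 1** Let $\alpha,\gamma>0$ and $\delta_T\ge0$.

(i) $T$ is $\mathscr D$-Lipschitz with constant $\delta_T$ if $\mathscr D(T(x),T(y))\le\delta_T\|x-y\|$ for all $x,y$.

(ii) $J$ is $\alpha$-strongly monotone if $\langle J(x)-J(y),x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y$.

(iii) $g$ is $\gamma$-strongly accretive if for all $x,y$ there is $j\in E^*$ with

$$\|j\|=\|x-y\|,\qquad\langle j,x-y\rangle=\|x-y\|^2,\qquad\langle j,g(x)-g(y)\rangle\ge\gamma\|x-y\|^2.$$

**Definition 2** ([4]) If $\phi_x(p)<\infty$, let $\partial\phi_x(p)$ be the set of $\xi\in E^*$ with $\phi_x(y)-\phi_x(p)\ge\langle\xi,y-p\rangle$ for all $y$. Otherwise let it be empty. Suppose that for each $z\in E^*$ exactly one $p\in E$ satisfies

$$\rho^{-1}(z-J(p))\in\partial\phi_x(p).\tag{1}$$

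Then $P_x:z\mapsto p$ is the $J$-proximal mapping of $\phi_x$. It is denoted by $J_\rho^{\partial\phi(\cdot,x)}$ in [7].

Put $\Gamma=\{(x,u,v):x\in E,\ u\in T(x),\ v\in A(x)\}$. The *co-variational inequality* asks for $(x,u,v)\in\Gamma$ with $g(x)\in\operatorname{dom}\partial\phi_x$ and

$$\langle G(u,v),y-g(x)\rangle\ge\phi(g(x),x)-\phi(y,x),\qquad\forall y\in E.\tag{2}$$

Equivalently, $-G(u,v)\in\partial\phi_x(g(x))$. The *co-resolvent equation* asks for $z\in E^*$ and $(x,u,v)\in\Gamma$ with

$$G(u,v)+\rho^{-1}\bigl(z-J(P_xz)\bigr)=0.\tag{3}$$

We divide the assumptions that [7] places on the mappings into two groups.

**(H1)** $T$ and $A$ are $\mathscr D$-Lipschitz with constants $\delta_T$ and $\delta_A$. The mappings $f,h,g,N,J$ are continuous, and $J$ is $\alpha$-strongly monotone. Each $P_x$ is defined, and for some $\mu\ge0$,

$$\|P_xz-P_yz\|\le\mu\|x-y\|,\qquad\forall x,y\in E,\ z\in E^*.\tag{4}$$

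**(H2)** $f,h,g,J$ have Lipschitz constants $\lambda_f,\lambda_h,\lambda_g,\lambda_j$, and $N$ has Lipschitz constants $\lambda_{N_1},\lambda_{N_2}$ in its two arguments. The mapping $g$ is $\gamma$-strongly accretive. Each $\phi_x$ is lower semicontinuous and subdifferentiable, with $g(x)\in\operatorname{dom}\partial\phi_x$.

The corrected theorem uses the mappings

$$S(x,u,v)=J(g(x))-\rho G(u,v),\qquad F_z(x)=g(x)-P_xz,$$

and constants $\beta,\kappa,m$ described by the following conditions.

**(C1)** $\beta\ge0$, and $\langle\xi-\xi',p-p'\rangle\ge\beta\|p-p'\|^2$ whenever $x\in E$, $\xi\in\partial\phi_x(p)$ and $\xi'\in\partial\phi_x(p')$.

**(C2)** $\kappa=a+b\delta_T+c\delta_A$, where $a,b,c\ge0$ and any two points of $\Gamma$ satisfy

$$\|S(x,u,v)-S(x',u',v')\|\le a\|x-x'\|+b\|u-u'\|+c\|v-v'\|.$$

**(C3)** $m>0$, and for every $z\in E^*$ the mapping $F_z$ has a zero and satisfies $\|F_z(x)-F_z(y)\|\ge m\|x-y\|$ for all $x,y$.

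**Remark 1** Adding two subgradient inequalities shows that (C1) always holds with $\beta=0$. Under (H1) and (H2), the triangle inequality gives (C2) with $a=\lambda_j\lambda_g$, $b=\rho\lambda_j\lambda_{N_1}\lambda_f$ and $c=\rho\lambda_j\lambda_{N_2}\lambda_h$. For this choice,

$$\kappa=\lambda_j\lambda_g+\rho L,\qquad\text{where}\quad L=\lambda_j(\lambda_{N_1}\lambda_f\delta_T+\lambda_{N_2}\lambda_h\delta_A).$$

A smaller $\kappa$ may be available when the two terms of $S$ partly cancel.

## 3. Iterative algorithm and convergence result

We begin with an estimate for $P_x$ and a sufficient condition for (C3).

**Lemma 1** Under (H1) and (C1), each $P_x$ is Lipschitz with constant $1/(\alpha+\rho\beta)$.

**Proof.** Put $p=P_xz$ and $p'=P_xz'$. By (1) and (C1),

$$\langle z-z',p-p'\rangle\ge\langle J(p)-J(p'),p-p'\rangle+\rho\beta\|p-p'\|^2\ge(\alpha+\rho\beta)\|p-p'\|^2.$$

The left side is at most $\|z-z'\|\,\|p-p'\|$. □

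The next lemma is an instance of the classical surjectivity theorem for strongly accretive mappings (see [9, §13]). We include the standard continuation proof.

**Lemma 2** If (H1) and (H2) hold and $\mu<\gamma$, then (C3) holds with $m=\gamma-\mu$.

**Proof.** Fix $z$ and put $B_t=F_z+tI$ for $t\ge0$. With $j$ as in Definition 1(iii), inequality (4) gives $\langle j,B_tx-B_ty\rangle\ge(m+t)\|x-y\|^2$. Hence $\|B_tx-B_ty\|\ge m\|x-y\|$.

For $t>\lambda_g+\mu$ and any $w\in E$, the mapping $x\mapsto(w-F_z(x))/t$ is a contraction, so $B_t$ is onto. Whenever $B_t$ is onto, its inverse is $1/m$-Lipschitz. For $\max\{0,t-m/2\}\le t'\le t$, the mapping $x\mapsto B_t^{-1}(w+(t-t')x)$ is then a contraction, and its fixed point solves $B_{t'}x=w$. After finitely many such steps, $B_0=F_z$ is onto. □

We now recall the iteration and the assertion made about it.

**Algorithm 1** ([7]) Start from $(x_0,u_0,v_0)\in\Gamma$. For $n\ge0$, set $z_{n+1}=S(x_n,u_n,v_n)$ and choose $(x_{n+1},u_{n+1},v_{n+1})\in\Gamma$ with

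$$g(x_{n+1})=P_{x_{n+1}}z_{n+1},\tag{5}$$

$$\begin{aligned}\|u_{n+1}-u_n\|&\le\left(1+\tfrac1{n+1}\right)\mathscr D(T(x_{n+1}),T(x_n)),\\ \|v_{n+1}-v_n\|&\le\left(1+\tfrac1{n+1}\right)\mathscr D(A(x_{n+1}),A(x_n)).\end{aligned}\tag{6}$$

Once $x_{n+1}$ is found, the choices in (6) are possible. Indeed, if the Hausdorff distance is positive, the right side exceeds the distance from the old point to the new set. If it is zero, the two sets coincide. The initial value $z_0$ in [7] does not affect the recursion.

**Assertion** ([7, Theorem 2]) Assume (H1) and (H2), and let $E$ be uniformly smooth with $\rho_E(t)\le Ct^2$. Put $s=\sqrt{1-2\gamma+64C\lambda_g^2}$, and suppose that

$$\left|\rho-\frac{\alpha\mu-\lambda_g\lambda_j}{L}\right|<\frac{\alpha s}{L},\qquad\alpha\mu>\lambda_g\lambda_j.\tag{7}$$

Then (3) has a solution, to which the sequences of Algorithm 1 converge strongly.

**Theorem 1** The Assertion is false. Take $E=\mathbb R$, $\rho=1$, and

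$$J=g=f=h=I,\qquad T(x)=A(x)=\{x\},\qquad\phi(y,x)=-2xy.$$

All its hypotheses hold, with optimal constants, in both of the following cases.

(i) If $N(u,v)=u+v+1$, then neither (2) nor (3) has a solution, and $x_n=x_0+n$.

(ii) If $N(u,v)=u+2v$, then (2) has the unique solution $(0,0,0)$, but $x_n=2^nx_0$.

**Proof.** We have $\rho_{\mathbb R}(t)=\max\{0,t-1\}\le t^2/4$ for all $t>0$, with equality at $t=2$. Thus $C=1/4$. Each $\phi_x$ is linear, with $\partial\phi_x(p)=\{-2x\}$ for every $p$. So $P_xz=z+2x$ and $\mu=2$. The remaining constants equal $1$, except that $\lambda_{N_2}=2$ in case (ii).

Hence $s=\sqrt{15}$ and $\alpha\mu=2>1=\lambda_g\lambda_j$. In the two cases $L=2$ and $L=3$, and the first inequality in (7) reads

$$\frac12<\frac{\sqrt{15}}2\qquad\text{and}\qquad\frac23<\frac{\sqrt{15}}3,$$

respectively. All the hypotheses therefore hold.

Since $u=v=x$ on $\Gamma$, both (2) and (3) reduce to $N(x,x)-2x=0$. This is $1=0$ in case (i) and $x=0$ in case (ii). Finally, (5) gives $x_{n+1}=-z_{n+1}=N(x_n,x_n)-x_n$, which equals $x_n+1$ or $2x_n$, respectively. □

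**Remark 2** The decisive error is in [7, (20)]. It is deduced from

$$\|x_n-x_{n-1}\|\le(s+\mu)\|x_n-x_{n-1}\|+\alpha^{-1}\|z_n-z_{n-1}\|,$$

but has $s+\mu$ in the denominator, where $1-s-\mu$ is required and must be positive. Correcting this step leads to the condition

$$\lambda_j\lambda_g+\rho L<\alpha(1-s-\mu),$$

which no data satisfy. To see this, note that $\alpha\le\lambda_j$ and $\gamma\le\lambda_g$. Since $\rho_E(2)\ge1$, a bound $\rho_E(t)\le Ct^2$ for all $t>0$ forces $C\ge1/4$. Thus $s\ge|1-\gamma|$, and $\alpha(1-s-\mu)\le\alpha\gamma\le\lambda_j\lambda_g$.

Sharper estimates in terms of the same constants would not help either.

**Proposition 1** Suppose that some data satisfy (H1) and (H2). Then there are data on $\mathbb R$ satisfying (H1) and (H2), with the same $\rho$ and the same constants as bounds, for which (2) and (3) have no solution.

**Proof.** Take $J(x)=\alpha x$, $g(x)=\gamma x$, $f=h=0$, $T(x)=A(x)=\{0\}$, $\phi=0$ and $N=1$. Then $P_xz=z/\alpha$. All the bounds hold because $\alpha\le\lambda_j$ and $\gamma\le\lambda_g$. Both problems reduce to $\alpha=0$. □

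Since $\rho_{\mathbb R}\le\rho_E$, the constant $C$ is preserved as well. A valid theorem therefore needs further information about the data, which (C1)–(C3) supply.

**Theorem 2** Let $E$ be a real Banach space. Assume (H1), (C1)–(C3) and

$$\theta:=\frac{\kappa}{(\alpha+\rho\beta)\,m}<1.\tag{8}$$

Then Algorithm 1 is well defined from every starting point. For any choices in (6), the sequence $(z_n,x_n,u_n,v_n)$ converges strongly to a solution $(z,x,u,v)$ of (3), and $(x,u,v)$ solves (2). Moreover,

$$\|x_n-x\|\le\frac{(n+1)\theta^n}{(1-\theta)^2}\,\|x_1-x_0\|,\qquad n\ge1.\tag{9}$$

**Proof.** Equation (5) says $F_{z_{n+1}}(x_{n+1})=0$, so it is solvable by (C3). Put $d_n=\|x_{n+1}-x_n\|$. For $n\ge1$, we apply (C3), (5), Lemma 1, and finally (C2) with (6), to obtain

$$m\,d_n\le\|F_{z_{n+1}}(x_n)\|=\|P_{x_n}z_n-P_{x_n}z_{n+1}\|\le\frac{\|z_{n+1}-z_n\|}{\alpha+\rho\beta}\le\frac{n+1}{n}\cdot\frac{\kappa\,d_{n-1}}{\alpha+\rho\beta}.$$

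Hence $d_n\le(n+1)\theta^nd_0$, which is summable. By (6), the increments of $u_n$ and $v_n$ are at most $2\delta_Td_n$ and $2\delta_Ad_n$. So $(x_n,u_n,v_n)$ converges to some $(x,u,v)$. Summing $d_{n+k}\le(n+1)(k+1)\theta^{n+k}d_0$ over $k\ge0$ gives (9).

The set $T(x)$ is closed, and

$$\operatorname{dist}(u,T(x))\le\|u-u_n\|+\delta_T\|x_n-x\|\to0.$$

Thus $u\in T(x)$, and likewise $v\in A(x)$. By continuity, $z_n\to z:=J(g(x))-\rho G(u,v)$. By (4) and Lemma 1, $P_xz$ is jointly continuous in $(x,z)$, so (5) yields $g(x)=P_xz$. Therefore $z-J(P_xz)=-\rho G(u,v)$, which is (3). Now (1) gives $-G(u,v)\in\partial\phi_x(g(x))$, which is (2). □

**Corollary 1** Assume (H1) and (H2), and let $\beta,\kappa$ be as in (C1) and (C2). The conclusions of Theorem 2 hold if

$$\kappa<(\alpha+\rho\beta)(\gamma-\mu).\tag{10}$$

In particular, the Assertion becomes true when (7) is replaced by (10).

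**Proof.** Condition (10) forces $\mu<\gamma$. Apply Lemma 2 and Theorem 2. □

**Special Cases:** Under (H1) and (H2), condition (10) can be checked in the following two ways.

(I) *Strongly monotone subdifferentials.* By Remark 1, it suffices that

$$\lambda_j\lambda_g+\rho L<(\alpha+\rho\beta)(\gamma-\mu).$$

For example, take $E=\mathbb R$, $J=g=f=h=I$, $T(x)=A(x)=[x,x+1]$, $N(u,v)=u+v$ and $\phi(y,x)=3y^2/2$. The condition becomes $1+2\rho<1+3\rho$, which holds for every $\rho>0$.

(II) *Cancellation in $S$.* Let $E=E^*$ be a Hilbert space, let $J=I$, and let $T$ be single-valued. Suppose that for some $\eta>0$,

$$\langle N(f(Tx),w)-N(f(Ty),w),\,g(x)-g(y)\rangle\ge\eta\|x-y\|^2,\qquad\forall x,y,w\in E.$$

Put $L_1=\lambda_{N_1}\lambda_f\delta_T$. We expand $\|S(x,Tx,v)-S(y,Ty,v)\|^2$ and then vary $v$. This gives (C2) with $a=(\lambda_g^2-2\rho\eta+\rho^2L_1^2)^{1/2}$, $b=0$ and $c=\rho\lambda_{N_2}\lambda_h$. So it suffices that

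$$\sqrt{\lambda_g^2-2\rho\eta+\rho^2L_1^2}+\rho\lambda_{N_2}\lambda_h\delta_A+\mu<\gamma.$$

For $g=I$ and constant $A$, this is the familiar contraction condition for quasi-variational inequalities (cf. [1]).

The first example below shows that the threshold in (8) is exact. The second revisits the numerical example of [7].

**Example 1** On $E=\mathbb R$, take $f=h=I$, $T(x)=A(x)=\{x\}$, and

$$J(x)=\alpha x,\qquad g(x)=\gamma x,\qquad N(u,v)=\frac{\ell u+1}{\alpha},\qquad\phi(y,x)=\frac\beta2y^2+\sigma xy,$$

where $\ell,\sigma\in\mathbb R$ and $D:=(\alpha+\rho\beta)\gamma+\rho\sigma\ne0$. Then $P_xz=(z-\rho\sigma x)/(\alpha+\rho\beta)$. We may take $m=|D|/(\alpha+\rho\beta)$ and $\kappa=a=|\alpha\gamma-\rho\ell|$, with $b=c=0$. The algorithm is

$$x_{n+1}=\frac{\alpha\gamma-\rho\ell}{D}\,x_n-\frac\rho D.$$

Its multiplier has modulus $\theta$, and its constant term is nonzero. It therefore converges from every starting point if and only if $\theta<1$.

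Existence can also fail at the threshold. Theorem 1(i) has $\beta=0$ and $\kappa=m=\theta=1$. The data in Proposition 1 give equality in (10), with $\beta=\mu=0$ and $\kappa=\alpha\gamma$.

**Example 2** The data of [7, Example 1] are $E=\mathbb R$, $\rho=1$, $J(x)=2x$, $g(x)=x-1$, $\phi(y,x)=y+x$, and

$$T(x)=\{3x/5+1\},\qquad A(x)=\{x/11\},\qquad N(f(u),h(v))=u+v.$$

Here $P_xz=(z-1)/2$, and $S(x,u,v)=34x/55-4$ on $\Gamma$. Corollary 1 applies with $\alpha=2$, $\gamma=1$, $\beta=\mu=0$ and $\kappa=34/55$. The iteration is

$$x_{n+1}=\frac{17}{55}x_n-\frac32,$$

and its limit is $-165/76\approx-2.1711$. This is the only solution, since (2) reduces to $76x/55+3=0$. The value $-1.1828$ reported in [7] should be corrected accordingly.

## 4. Conclusion and future recommendations

Theorem 2 of [7] fails already for affine data on the real line, and its constants alone cannot guarantee solvability. Its conclusion holds under (H1), (C1)–(C3) and $\theta<1$, and in particular when its numerical condition is replaced by (10). The proof consists of one chain of inequalities and a passage to the limit. The threshold $\theta<1$ is exact for the family in Example 1, but we do not claim that it is necessary for every individual problem. It would be useful to determine when an averaged form of Algorithm 1 converges at $\theta=1$, assuming that a solution exists.
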